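# Exact and Global Solution of Distributionally Robust Graph Learning under Moment Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment-uncertain graph learning (MUGL) model of Wang, Pun, and So, which selects the Laplacian of smallest worst-case expected risk. The model is non-convex. The existing guarantee is that, when the signal distribution has a density, projected gradient methods converge almost surely to some stationary point, with no stated rate. Under the same distributional assumption, and without perturbing the problem, we solve the model to global optimality. For every closed convex regularizer, the optimal graph is almost surely unique, and we give a method that converges to it linearly. When there is no additional regularizer, the method almost surely stops after finitely many steps with the exact global minimizer. For Gaussian signals, its expected number of real-number operations is polynomial in the number of nodes, the sample size, the signal-to-noise ratio, and the logarithm of the condition number of the covariance. In contrast, we prove that the model is NP-hard on worst-case signals.

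## I. Introduction

### A. Background and Motivation

A standard way to infer a network from nodal data is to look for a Laplacian whose quadratic form is small on the observed signals [2], [3]. To guard against overfitting, Wang, Pun, and So [1] replaced the empirical average of this form by its worst-case expectation over distributions with nearby means and covariances. The resulting MUGL objective is a convex function plus the square root of a linear function. Theorems 4 and 5 of [1] show that projected gradient descent (PGD) and a line-search variant converge almost surely to a stationary point. They require a signal density, a smooth regularizer, and the Kurdyka–Łojasiewicz (KŁ) property.

To our knowledge, this remains the best guarantee for the model. The linear convergence results in [4] concern convex non-robust formulations, and [5], [6] treat Wasserstein models.

General non-convex theory gives only partial answers. A single non-convex direction can be searched with $O(\varepsilon^{-1/2})$ subproblems [7]; see [8] for a recent related bound. For quadratic programs with one negative eigenvalue, an exact *local* minimizer can be found in polynomial time [9]. Second-order branching methods need $O(\log(1/\varepsilon))$ evaluations if the global minimizers are *assumed* to be non-degenerate [10]. Generic linear perturbations produce quadratic growth [11], and [12] gives conditions for almost sure uniqueness of non-convex minimizers. Closest in spirit to our exact result is the smoothed analysis of Kelner and Nikolova [13]. It concerns low-rank quasi-concave objectives, which attain their minima at vertices, and so does not cover MUGL. Two questions therefore remain:

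- Can the globally optimal graph be computed at a linear rate, or even exactly, using only the randomness already present in the signals?
- Is this randomness needed, or does the Laplacian structure make every instance tractable?

### B. Our Contributions

*1) Growth Analysis.* Under the density assumption of [1], we prove that the objective almost surely has a unique minimizer and grows quadratically over the whole feasible set. We also give a tail bound on the growth constant (Theorem 1). The proof exploits the randomness of one scalar, the length of the empirical mean, so it applies to every sample size.

*2) Algorithm Design and Analysis.* We give a method that converges linearly to the global minimizer for every closed convex regularizer (Theorem 2). No KŁ assumption is needed. Under the smoothness assumptions of [1], it reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ projected gradient steps almost surely. For the model without an additional regularizer, called MUGL-*o* in [1], we remove the dependence on $\varepsilon$ altogether. The method then returns the exact global minimizer, in expected polynomial time for Gaussian signals (Theorem 3).

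*3) Worst-Case Complexity.* Both versions of the model tested in [1] are NP-hard. Under the exponential time hypothesis (ETH), their worst-case cost is $\varepsilon^{-\Omega(1)}$ (Theorem 4). Hardness with one negative direction is known for quadratic programs [15], [16], recently even over the simplex [17]. Those reductions choose the quadratic form or the constraints. In MUGL, both the norm and the shape of the feasible set are fixed by the number of nodes.

The regularizer is convex throughout, as in the definition of the model in [1]. The stationarity theorems of [1] also allow non-convex regularizers, about which we make no claim.

### C. Notation

There are $m\ge3$ nodes and $\bar m=m(m-1)/2$ node pairs. For $w\in\mathbb R^{\bar m}$, let $\mathcal F(w)$ be the Laplacian with edge weights $w$. Let $\Delta_s=\{w\ge0:\mathbf 1^\top w=s\}$, and let $\Pi$ be the projection onto $\Delta_s$. With $S$ the unsigned node–edge incidence matrix of the complete graph, put $Q=2I+S^\top S$ and $\|w\|_Q=(w^\top Qw)^{1/2}$. Then
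$$\|\mathcal F(w)\|_F=\|w\|_Q,\qquad Q\mathbf 1=2m\mathbf 1,\qquad 2I\preceq Q\preceq 2mI .$$
Unmarked norms are Euclidean.

### D. Paper Organization

Section II establishes the growth property, Section III develops the algorithms, and Section IV treats worst-case signals. Section V concludes. The longer proofs are in the appendix.

## II. Structure of the MUGL Model

### A. Problem Formulation

Let $\widehat\mu$ and $\widehat\Sigma$ be the empirical mean and covariance of $x^1,\dots,x^n\in\mathbb R^m$. For a pair $e=\{i,j\}$, set
$$z_e=\widehat\Sigma_{ii}+\widehat\Sigma_{jj}-2\widehat\Sigma_{ij},\qquad b_e=(\widehat\mu_i-\widehat\mu_j)^2 .$$
Given $s,\rho_1,\rho_2>0$, the vectorized model of [1, Section III-A] is
$$g^*=\min_{w\in\Delta_s}g(w),\qquad g(w)=f(w)+b^\top w+2\rho_1\sqrt{b^\top w},\tag{1}$$
where $f(w)=z^\top w+\rho_2\|w\|_Q+h(\mathcal F(w))$. The regularizer $h$ is a fixed closed convex function with values in $\mathbb R\cup\{+\infty\}$ that is finite somewhere on $\mathcal F(\Delta_s)$.

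The problem is convex if $b=0$, so we assume $b\ne0$. Define
$$V=\sqrt{s\max_e b_e},\qquad \theta=\rho_1V,\qquad \bar b=b/V^2,\qquad \xi(w)=(\bar b^\top w)^{1/4}\in[0,1].$$
Then $g=f+V^2\xi^4+2\theta\xi^2$, and the concave term lies in $[0,2\theta]$. We call $w\in\Delta_s$ *$\varepsilon$-optimal* if $g(w)\le g^*+\varepsilon\theta$.

**Proposition 1.** *On $\Delta_s$, the function $\rho_2\|w\|_Q$ is strongly convex with modulus $\sigma=\rho_2/(sm)$ and has curvature at most $m^{5/2}\sigma$. In particular, $f$ is $\sigma$-strongly convex on $\Delta_s$.*

*Proof.* The centroid $\bar w$ of $\Delta_s$ has $\|\bar w\|_Q^2=4s^2/(m-1)$. It is $Q$-orthogonal to every $d$ with $\mathbf 1^\top d=0$. For such $d$ and for $w\in\Delta_s$, this gives
$$(w^\top Qd)^2\le(\|w\|_Q^2-\|\bar w\|_Q^2)\|d\|_Q^2 .$$
The second derivative of $\|\cdot\|_Q$ at $w$ along $d$ is $\|d\|_Q^2/\|w\|_Q-(w^\top Qd)^2/\|w\|_Q^3$. It therefore lies between $\|\bar w\|_Q^2\|d\|_Q^2/\|w\|_Q^3$ and $\|d\|_Q^2/\|\bar w\|_Q$. Now use $\|w\|_Q\le2s$ and the bounds on $Q$. ∎

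This curvature does not exclude spurious solutions. Take $m=3$, $s=\rho_2=1$, $\rho_1=12$, $h=0$, and $\widehat\mu=(0,1,3)$. On the pairs $\{1,2\},\{2,3\},\{1,3\}$, take $z=(100,73,43)$. These are the squared sides of a triangle, so they can be realized for any $n\ge3$. At $w=(1,0,0)$, we have $\nabla g(w)=(115,126,161)$. Thus $w$ is a strict local minimizer and a fixed point of PGD, although $g(w)=127>126=g(0,0,1)$. The strict inequalities persist for nearby signals. Hence a non-global stationary point exists with positive probability under any positive density.

### B. Quadratic Growth for Random Signals

We use the distributional hypothesis of [1, Theorems 3–5].

**Assumption 1.** The signals are independent samples from a distribution $\mathbb P^*$ that has a density.

Under this assumption, the entries of $\widehat\mu$ are almost surely distinct, as observed in [1, Theorem 3]. Consequently,
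$$\kappa=\frac{\max_{i\ne j}|\widehat\mu_i-\widehat\mu_j|}{\min_{i\ne j}|\widehat\mu_i-\widehat\mu_j|}<\infty,\qquad \xi(w)\ge\kappa^{-1/2}\ \text{ on }\Delta_s .$$
Let $\mathcal Y$ consist of the direction $\widehat\mu/\|\widehat\mu\|$ and the centered signals $x^j-\widehat\mu$. It determines $f$, $\bar b$, $\xi$, and $\kappa$. Given $\mathcal Y$, the only remaining parameter is $\tau=\ln\theta$, which differs from $\ln\|\widehat\mu\|$ by a constant. Passing to polar coordinates shows that $\tau$ has a conditional density. Let $\phi\in(0,\infty]$ be its essential supremum, and put $\Phi=\mathbb E[\phi]$.

**Theorem 1** (Quadratic growth). *Under Assumption 1, there is an almost surely finite random variable $M\ge1$ satisfying*
$$\Pr(M>x\mid\mathcal Y)\le \frac{6\phi\ln\kappa}{x}\qquad(x\ge1)\tag{2}$$
*such that, almost surely, Problem (1) has a unique minimizer $w^*$ and every $w\in\Delta_s$ satisfies*
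$$\theta\,(\xi(w)-\xi(w^*))^2\le9M\,(g(w)-g^*),\tag{3}$$
$$\sigma\|w-w^*\|^2\le76M\,(g(w)-g^*).\tag{4}$$

*Proof.* Fix $\mathcal Y$ and consider the family
$$g_\tau=f+\rho_1^{-2}e^{2\tau}\xi^4+2e^\tau\xi^2,\qquad\tau\in\mathbb R .$$
Let $\xi_\tau$ be the least value of $\xi$ on the compact set of minimizers of $g_\tau$.

We begin with the exchange argument of monotone comparative statics [21]. Suppose that $g_\tau(w)\le\min g_\tau+e^\tau\delta^2$, and write $\xi=\xi(w)$. Comparing $w$ with the selected minimizer of $g_{\tau'}$ under both objectives gives
$$\rho_1^{-2}(e^{2\tau}-e^{2\tau'})(\xi^4-\xi_{\tau'}^4)+2(e^\tau-e^{\tau'})(\xi^2-\xi_{\tau'}^2)\le e^\tau\delta^2 .$$
The two terms on the left have the same sign, so $2(1-e^{\tau'-\tau})(\xi^2-\xi_{\tau'}^2)\le\delta^2$. Taking $\delta=0$ shows that $\xi_\tau$ is non-increasing in $\tau$. Taking $\tau'=\tau\pm\eta$ with $0<\eta\le1$ gives
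$$\xi_{\tau+\eta}^2-\delta^2/\eta\ \le\ \xi^2\ \le\ \xi_{\tau-\eta}^2+\delta^2/\eta .\tag{5}$$

Define
$$H(\tau)=\sup_{\eta>0}\frac{\ln\xi_{\tau-\eta}-\ln\xi_{\tau+\eta}}{2\eta},\qquad M=\max\{1,4H(\tau)\}.$$
These quantities are measurable, since $\xi_\tau$ is lower semicontinuous in $(\mathcal Y,\tau)$ and rational $\eta$ suffice in the supremum. The monotone function $\ln\xi_\tau$ has total variation at most $\frac12\ln\kappa$.

The Hardy–Littlewood inequality [22, Theorem 7.4] states that the centered maximal function of a measure of mass $a$ on $\mathbb R$ exceeds $x$ on a set of Lebesgue measure at most $3a/x$. Hence $\{\tau:M>x\}$ has measure at most $6(\ln\kappa)/x$ for $x\ge1$. This proves (2). Since $\tau$ has a conditional density, it also proves that $M<\infty$ almost surely, even when $\phi=\infty$.

Now suppose that $M<\infty$ and $\delta>0$. Put
$$B=\delta\sqrt M,\qquad \eta=\frac{B}{M(\xi_\tau+B)}\le\frac1M .$$
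Then $|\ln\xi_{\tau\pm\eta}-\ln\xi_\tau|\le M\eta/2\le1/2$, so $|\xi_{\tau\pm\eta}-\xi_\tau|\le M\eta\,\xi_\tau\le B$. Moreover, $\delta^2/\eta=B(\xi_\tau+B)$. The upper bound in (5) therefore yields $\xi\le\xi_\tau+2B$. If $\xi_\tau\ge B$, the lower bound yields $\xi^2\ge\xi_\tau^2-3B\xi_\tau$, and thus $\xi\ge\xi_\tau-3B$. The last inequality is trivial if $\xi_\tau<B$. Hence $|\xi-\xi_\tau|\le3\delta\sqrt M$. Choose a minimizer $w^*$ with $\xi(w^*)=\xi_\tau$, and let $\theta\delta^2$ decrease to $g(w)-g^*$. This proves (3).

To prove (4), note that
$$\sqrt{\frac{\xi^4+\xi_\tau^4}{2}}-\frac{\xi^2+\xi_\tau^2}{2}\le\frac{(\xi^2-\xi_\tau^2)^2}{4(\xi^2+\xi_\tau^2)}\le\frac{(\xi-\xi_\tau)^2}{2}.$$
Since $\xi(w)^4$ is linear in $w$, Proposition 1 gives
$$g^*\le g\Big(\frac{w+w^*}2\Big)\le\frac{g(w)+g^*}2-\frac\sigma8\|w-w^*\|^2+\theta(\xi-\xi_\tau)^2 .$$
Together with (3), this implies (4) and hence uniqueness. ∎

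The next result, proved in Appendix A, bounds the quantities that enter our running times. Write $\mu^*$ and $\Sigma^*$ for the mean and covariance of $\mathbb P^*$.

**Proposition 2.** *The following hold under Assumption 1.*

*(a) If $\mathbb P^*$ has finite covariance and a positive $C^1$ density $p$ with finite Fisher information $\mathcal I=\mathbb E[\nabla\ln p\,(\nabla\ln p)^\top]$, then*
$$2\Phi\le m+\sqrt{m\operatorname{tr}(\Sigma^*\mathcal I)}+\sqrt{n\,{\mu^*}^\top\mathcal I\mu^*}.$$

*(b) If $\mathbb P^*=\mathcal N(\mu^*,\Sigma^*)$ and $\mathsf{snr}={\mu^*}^\top{\Sigma^*}^{-1}\mu^*$, then*
$$2\Phi\le\sqrt{2m+n\,\mathsf{snr}},\qquad \mathbb E[\ln^3\kappa]=O\big(\ln^3\big(m(1+n\,\mathsf{snr})\operatorname{cond}(\Sigma^*)\big)\big).$$

Part (b) covers the factor analysis model of [1], [2].

## III. Solving the MUGL Model

### A. A Branching Method and Its Convergence Analysis

For $t>0$, replace the square root in (1) by a tangent:
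$$G(w,t)=f(w)+\Big(V^2+\frac\theta t\Big)\bar b^\top w+\theta t=g(w)+\theta\,\frac{(\xi(w)^2-t)^2}{t}.\tag{6}$$
Thus $G(\cdot,t)$ is a $\sigma$-strongly convex majorant of $g$. For an interval $I=[l,r]\subseteq[0,1]$, put $t_I=(l^2+r^2)/2$. Then $\sqrt{t_I}\in I$, and
$$\frac{(\xi^2-t_I)^2}{t_I}\le\frac{(r-l)^2(r+l)^2}{2(l^2+r^2)}\le(r-l)^2\qquad(\xi\in I).\tag{7}$$

Tangent parametrizations of this kind are classical (see, e.g., [9]), and the pruning rule below follows the quasi-branch-and-bound principle [10]. Let $\varepsilon_k=\theta4^{-k}$ and $\mathcal A_0=\{[0,1]\}$. Stage $k=0,1,\dots$ has three steps.

1. *(Convex step.)* For each $I\in\mathcal A_k$, compute $w_I\in\Delta_s$ with $G(w_I,t_I)\le\min_{\Delta_s}G(\cdot,t_I)+\varepsilon_k$.
2. *(Incumbent.)* Let $w^k$ have the smallest value of $g$ among all points $w_I$ computed so far.
3. *(Branching.)* Say that $I\in\mathcal A_k$ *survives* if $G(w_I,t_I)\le g(w^k)+2\varepsilon_k$. Let $\mathcal A_{k+1}$ consist of the halves of the survivors.

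Any convex solver can be used in Step 1. For smooth $h$, we use PGD with the backtracking and stopping rules of Appendix B, started from the point computed for the parent interval.

**Proposition 3.** *For arbitrary signals, the following hold at stage $k$.*

*(a) For each global minimizer $w^*$, some survivor contains $\xi(w^*)$. Moreover, $g(w^k)\le g^*+2\varepsilon_k$.*

*(b) Every survivor $I$ satisfies $G(w_I,t_I)\le g^*+4\varepsilon_k$.*

*(c) If $I'$ is a half of a survivor $I$, then $G(w_I,t_{I'})\le g^*+160\varepsilon_{k+1}$.*

*Proof.* If $\xi(w^*)\in I\in\mathcal A_k$, then (6) and (7) give
$$g(w^k)\le G(w_I,t_I)\le G(w^*,t_I)+\varepsilon_k\le g^*+2\varepsilon_k\le g(w^k)+2\varepsilon_k .$$
Induction on $k$ proves (a), and (b) follows from (a) and the survival rule.

For (c), we have $t_{I'}\ge t_I/4$. Applying (7) to $\sqrt{t_{I'}}\in I$ gives $\theta(t_{I'}-t_I)^2/t_I\le\varepsilon_k$. Therefore, with $\xi=\xi(w_I)$,
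$$\theta\frac{(\xi^2-t_{I'})^2}{t_{I'}}\le8\theta\frac{(\xi^2-t_I)^2}{t_I}+8\varepsilon_k .$$
By (b), $G(w_I,t_{I'})-g^*\le40\varepsilon_k=160\varepsilon_{k+1}$. ∎

**Theorem 2** (Linear convergence to the global minimizer).

*(a) For arbitrary signals, $g(w^k)-g^*\le2\theta4^{-k}$, and stage $k$ has at most $2^k$ subproblems.*

*(b) Under Assumption 1, almost surely every stage has at most $36\sqrt M$ subproblems, and*
$$\|w^k-w^*\|\le\sqrt{152M\theta/\sigma}\;2^{-k}.$$
*Moreover, $\mathbb E[\sqrt M]\le1+5\sqrt{\Phi\,\mathbb E[\ln\kappa]}$.*

*(c) Suppose that $\operatorname{dom}h$ is open, $h$ is differentiable on it, and $\nabla h$ is Lipschitz on compact subsets of $\operatorname{dom}h\cap\mathcal F(\Delta_s)$. From any initial point in $\Delta_s$ with finite objective value, stage $0$ takes finitely many projected gradient steps. Every later subproblem takes at most $9\chi$ steps, where $\chi<\infty$ does not depend on the stage or the interval. If $h=0$, one can take $\chi=2m^{5/2}$.*

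*Proof.* Part (a) follows from Proposition 3(a).

For (b), let $I$ survive stage $k$, and put $\ell=2^{-k}$. Proposition 3(b) and (6) give $g(w_I)-g^*\le4\theta\ell^2$ and
$$(\xi(w_I)-\sqrt{t_I})^2\le(\xi(w_I)^2-t_I)^2/t_I\le4\ell^2 .$$
By (3), $|\xi(w_I)-\xi(w^*)|\le6\sqrt M\ell$. Since $I$ has length $\ell$ and contains $\sqrt{t_I}$,
$$I\subseteq\big[\xi(w^*)-9\sqrt M\,2^{-k},\ \xi(w^*)+9\sqrt M\,2^{-k}\big].\tag{8}$$
Thus there are at most $18\sqrt M$ survivors. The distance bound follows from (a) and (4). Finally, (2) gives
$$\mathbb E[\sqrt M\mid\mathcal Y]\le1+\int_0^\infty\min\Big\{1,\frac{6\phi\ln\kappa}{x^2}\Big\}dx\le1+5\sqrt{\phi\ln\kappa},$$
and the Cauchy–Schwarz inequality completes (b). Part (c) is proved in Appendix B. ∎

The hypothesis in (c) covers the smoothness assumptions of both [1, Theorem 4] and [1, Theorem 5]. In particular, it covers the logarithmic barrier $h_{\log}(L)=-\alpha\sum_i\ln L_{ii}$. For such regularizers, the iterates almost surely converge to the global minimizer at a linear rate in the total number of projected gradient steps.

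### B. Exact Solution in Expected Polynomial Time

In this subsection, $h=0$. The minimizer is generally irrational, so we count real-number operations: arithmetic, comparisons, and extraction of the real roots of a polynomial of degree at most six.

**Proposition 4.** *For any $c\in\mathbb R^{\bar m}$, there is a unique pair $(x,\nu)\in\mathbb R^{\bar m}\times\mathbb R$ satisfying*
$$x\ge0,\qquad Qx+c-\nu\mathbf 1\ge0,\qquad x^\top(Qx+c-\nu\mathbf 1)=0,\qquad\|x\|_Q=\rho_2 .\tag{9}$$
*It can be computed in $m^{O(1)}$ operations. The point $sx/\mathbf 1^\top x$ minimizes $c^\top w+\rho_2\|w\|_Q$ over $\Delta_s$.*

The proof is in Appendix C. We use this exact solver in Step 1.

Let $w(\lambda)$ be the minimizer for $c=z+\lambda\bar b$. A global minimizer $w^*$ with $\xi(w^*)>0$ also minimizes $G(\cdot,\xi(w^*)^2)$, by (6). Hence
$$w^*=w(\lambda^*),\qquad\lambda^*=V^2+\theta/\xi(w^*)^2 .\tag{10}$$
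We will show that the branching method soon confines $\lambda^*$ to one algebraic piece of the path $w(\cdot)$.

For a nonempty set $E$ of pairs, let $x^E$ vanish outside $E$ and equal $Q_{EE}^{-1}(\nu\mathbf 1-c_E)$ on $E$. The equation $\|x^E\|_Q^2=\rho_2^2$ is quadratic in $\nu$. Write its discriminant as $4D_E(\lambda)$, where $D_E$ is a polynomial of degree at most two. When $D_E(\lambda)>0$, choose the larger root $\nu$. Since $\partial_\nu\|x^E\|_Q^2=2\cdot\mathbf 1^\top x^E$, this choice gives $\mathbf 1^\top x^E=\sqrt{D_E(\lambda)}$.

Call $E$ *valid at $\lambda$* if $D_E(\lambda)>0$ and $(x^E,\nu)$ satisfies (9). In that case,
$$w(\lambda)=s\,x^E/\sqrt{D_E(\lambda)} .\tag{11}$$
The support of $w(\lambda)$ is always valid at $\lambda$, because the solution of (9) has $\mathbf 1^\top x>0$.

Validity consists of $D_E(\lambda)>0$ and $\bar m$ inequalities of the form $\alpha+\beta\lambda+\gamma\sqrt{D_E(\lambda)}\ge0$. It is therefore determined by the signs of $D_E$ and of the associated polynomials
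$$\alpha+\beta\lambda,\qquad(\alpha+\beta\lambda)^2-\gamma^2D_E(\lambda).$$
Discard any of these polynomials that vanish identically, and call the real roots of the others, including $D_E$, the *breakpoints of $E$*. There are at most $3\bar m+2$ of them. Validity is constant on any interval that avoids them.

Suppose that $E$ is valid at $\lambda^*$. By (11), $\bar b^\top w(\lambda)=(\alpha_0+\beta_0\lambda)/\sqrt{D_E(\lambda)}+\gamma_0$ wherever $E$ is valid, for computable constants $\alpha_0,\beta_0,\gamma_0$. By (10), $(\lambda^*-V^2)^2\,\bar b^\top w(\lambda^*)=\theta^2$. Thus $\lambda^*$ is a root of
$$(\lambda-V^2)^4(\alpha_0+\beta_0\lambda)^2-\big(\theta^2-\gamma_0(\lambda-V^2)^2\big)^2D_E(\lambda).\tag{12}$$
This polynomial has degree at most six. It is not identically zero, since otherwise $(\lambda-V^2)^4$ would divide the nonzero polynomial $D_E$.

We now add one step to each stage.

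4. *(Termination test.)* Let $[l,r]$ be the smallest interval containing all survivors. If $l>0$, put $\Lambda=[V^2+\theta/r^2,\ V^2+\theta/l^2]$ and compute the support $E$ of $w(\min\Lambda)$. If $\Lambda$ contains no breakpoint of $E$, evaluate (11) at the roots of (12) in $\Lambda$ and return the point with the smallest value of $g$.

**Theorem 3** (Exact global solution). *Let $h=0$.*

*(a) For arbitrary signals, any point returned in Step 4 is a global minimizer of (1).*

*(b) Under Assumption 1, the method almost surely terminates after finitely many operations.*

*(c) Under Assumption 1, the expected number of operations is at most*
$$O(nm^2)+m^{O(1)}\big(1+\Phi+\mathbb E[\ln^3\kappa]\big),$$
*uniformly in $s$, $\rho_1$, and $\rho_2$. For Gaussian signals, this is polynomial in $m$, $n$, $\mathsf{snr}$, and $\ln\operatorname{cond}(\Sigma^*)$.*

*Proof.* Suppose that the test succeeds, and let $w^*$ be a global minimizer. Proposition 3(a) gives $\xi(w^*)\in[l,r]$, so $\lambda^*\in\Lambda$. The set $E$ is valid throughout $\Lambda$. Hence all candidates are feasible, and $w^*$ is among them. This proves (a).

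Next, condition on $\mathcal Y$. Let $\mathcal B$ be the set of positive breakpoints of all sets $E$, so that
$$|\mathcal B|\le(3\bar m+2)2^{\bar m}\le2^{m^2}.$$
This set depends only on $z$, $\bar b$, and $\rho_2$, and thus not on $\tau$. On the other hand, in the notation of the proof of Theorem 1,
$$\ln\lambda^*(\tau)=\tau+\ln\big(\rho_1^{-2}e^\tau+\xi_\tau^{-2}\big).$$
The second term is non-decreasing in $\tau$. Hence the preimage of any interval under $\tau\mapsto\ln\lambda^*(\tau)$ has diameter at most the length of that interval.

Let $d$ be the minimum of $1$ and the distance from $\ln\lambda^*$ to $\ln\mathcal B$. It follows that $d>0$ almost surely, and that
$$\Pr(d\le x\mid\mathcal Y)\le2^{m^2+1}\phi\,x\qquad(0<x<1).\tag{13}$$

Suppose that $2^k\ge45\sqrt{M\kappa}/d$. By (8) and $\xi(w^*)\ge\kappa^{-1/2}$, every $\xi\in[l,r]$ satisfies $|\xi/\xi(w^*)-1|\le d/5$. Thus $l>0$ and $|\ln\xi-\ln\xi(w^*)|\le d/4$. Every $\lambda\in\Lambda$ then satisfies $|\ln\lambda-\ln\lambda^*|\le d/2$, so $\Lambda$ avoids $\mathcal B$ and the test succeeds. The number $K$ of stages therefore satisfies
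$$K\le2+\log_2\big(45\sqrt{M\kappa}/d\big),$$
which proves (b).

Forming $z$ and $b$ takes $O(nm^2)$ operations. By Theorem 2(b) and Proposition 4, the remaining work is at most $m^{O(1)}\sqrt M\,K$. Integrating the tails (2) and (13) gives
$$\mathbb E[M^{3/4}\mid\mathcal Y]^{2/3}=O\big(\sqrt{1+\phi\ln\kappa}\big),\qquad \mathbb E[K^3\mid\mathcal Y]^{1/3}=O\big(m^2+\ln\kappa+\ln(2+\phi)\big).$$
Put $u=1+\phi$ and $v=1+\ln\kappa$. The inequalities of Hölder and Young yield
$$\mathbb E[\sqrt M\,K\mid\mathcal Y]=O\big(m^2u^{1/2}v^{3/2}+u^{5/6}v^{1/2}\big)=O\big(m^2(u+v^3)\big).$$
Taking expectations and applying Proposition 2(b) proves (c). ∎

The method never follows the path $w(\cdot)$. Only the logarithm of the number of its pieces enters the running time, so an exponential bound on that number suffices.

## IV. Worst-Case Complexity

We now consider arbitrary rational inputs in the Turing model. Recall that ETH asserts that, for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{cN})$.

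**Theorem 4** (Hardness of MUGL). *Let $h=0$, or let $h=h_{\log}$ with a fixed rational $\alpha>0$. Consider algorithms that receive rational signals, rational $s,\rho_1,\rho_2>0$, and $\varepsilon\in(0,1)$, and return an $\varepsilon$-optimal point.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no such algorithm runs in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(b) Under ETH, there is a constant $c>0$ such that no such algorithm runs in time $\varepsilon^{-c}$ times a polynomial in the input length.*

*Both statements remain true when the entries of $\widehat\mu$ are required to be distinct.*

The proof is in Appendix D. Distinctness of these entries is the only consequence of the density assumption that [1] uses. Theorem 4 shows that this property alone cannot give fast global convergence with polynomial constants.

## V. Conclusion

The assumption that makes the MUGL objective smooth also allows the model to be solved globally. We obtained linear convergence to the unique optimal graph for every closed convex regularizer, and exact termination when there is no additional regularizer. The expected cost of the exact method is polynomial for Gaussian signals, although the problem is NP-hard in general. Our results are theoretical, and the polynomial in Theorem 3 has a large degree that we have not tried to reduce. Lowering it is a natural next step.

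## Appendix

### A. Proof of Proposition 2

Write $u=\widehat\mu/\|\widehat\mu\|$ and $y^j=x^j-\widehat\mu$. Given $\mathcal Y$, the density of $t=\ln\|\widehat\mu\|$ is
$$q(t)\propto e^{mt}\prod_{j=1}^np(e^tu+y^j).$$
It is $C^1$ and integrable, so $2\sup q\le\int|q'|=\int|(\ln q)'|\,q$. Taking expectations gives
$$2\Phi\le\mathbb E\,|m+\widehat\mu^\top\psi|,\qquad\psi=\sum_{j=1}^n\nabla\ln p(x^j).\tag{14}$$

(a) Since $\nabla p$ is integrable, $\psi$ has mean zero and covariance $n\mathcal I$. The Cauchy–Schwarz inequality gives $\mathbb E|{\mu^*}^\top\psi|\le(n\,{\mu^*}^\top\mathcal I\mu^*)^{1/2}$. Applied to ${\Sigma^*}^{-1/2}(\widehat\mu-\mu^*)$ and ${\Sigma^*}^{1/2}\psi$, it also gives
$$\mathbb E|(\widehat\mu-\mu^*)^\top\psi|\le\sqrt{m/n}\,\sqrt{n\operatorname{tr}(\Sigma^*\mathcal I)}.$$
Substituting these bounds into (14) proves (a).

(b) Let $\zeta=\sqrt n\,{\Sigma^*}^{-1/2}(\widehat\mu-\mu^*)\sim\mathcal N(0,I)$. Then
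$$m+\widehat\mu^\top\psi=m-\|\zeta\|^2-\sqrt n\,({\Sigma^*}^{-1/2}\mu^*)^\top\zeta ,$$
which has second moment $2m+n\,\mathsf{snr}$. This bounds $\Phi$.

Each $\widehat\mu_i-\widehat\mu_j$ is Gaussian with variance at least $v^2=2\lambda_{\min}(\Sigma^*)/n$. Hence $Z=\min_{i\ne j}|\widehat\mu_i-\widehat\mu_j|/v$ satisfies $\Pr(Z\le x)\le m^2x$. Since $|\widehat\mu_i-\widehat\mu_j|\le\sqrt2\|\widehat\mu\|$,
$$1\le\kappa\le\sqrt{\operatorname{cond}(\Sigma^*)}\,\big(\sqrt{n\,\mathsf{snr}}+\|\zeta\|\big)/Z .$$
Integrating the tails of $\ln(1/Z)$ and $\ln(1+\|\zeta\|)$ gives the second bound. ∎

### B. Proof of Theorem 2(c)

We use the gap function from the proximal Polyak–Łojasiewicz analysis [23]. Let $F=G(\cdot,t_I)$, and define
$$\mathcal D_\gamma(w)=\max_{w'\in\Delta_s}\Big\{\nabla F(w)^\top(w-w')-\frac\gamma2\|w'-w\|^2\Big\}.$$
The maximum is attained at $w^+=\Pi(w-\nabla F(w)/\gamma)$.

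The solver starts with $\gamma=\sigma$ and stops as soon as $\mathcal D_\sigma(w)\le\varepsilon_k$. Until then, it moves to $w^+$ if $F(w^+)\le F(w)-\mathcal D_\gamma(w)$, and otherwise doubles $\gamma$. Strong convexity gives $F(w)-\min F\le\mathcal D_\sigma(w)$, so the stopping rule is correct. Shrinking $w'-w$ by the factor $\sigma/\gamma$ shows that $\mathcal D_\gamma\ge(\sigma/\gamma)\mathcal D_\sigma$.

We first bound $\gamma$ uniformly. By Proposition 3(c) and descent, there is an $E>0$ such that every iterate of every subproblem satisfies $g(w)\le F(w)\le g^*+E$. The iterates therefore lie in the compact set $\mathcal K=\{w\in\Delta_s:g(w)\le g^*+E\}$. Choose $r>0$ so that the closed $r$-neighborhood of $\mathcal K$ in $\Delta_s$ lies in $\operatorname{dom}f$. Let $L\ge\sigma$ be a Lipschitz constant of $\nabla f$ there. It is also one for every $\nabla F$, since $F-f$ is affine.

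Suppose that $\gamma\ge\max\{L,4E/r^2\}$. The projection inequality gives
$$\nabla F(w)^\top(w^+-w)\le-\gamma\|w^+-w\|^2 .$$
If $\|w^+-w\|>r$, the point $w'$ at distance $r$ from $w$ along this segment would satisfy
$$F(w')\le F(w)-\gamma r^2+Lr^2/2\le g^*-E,$$
which is impossible. Thus $\|w^+-w\|\le r$, and the descent lemma shows that the step is accepted. Consequently, $\gamma/\sigma$ never exceeds $\chi=2\max\{L,4E/r^2\}/\sigma$. If $h=0$, Proposition 1 shows that every step with $\gamma\ge m^{5/2}\sigma$ is accepted, so we can take $\chi=2m^{5/2}$.

Each accepted step multiplies $F-\min F$ by at most $1-1/\chi$. It also decreases $F$ by more than $\varepsilon_k/\chi$, so stage $0$ is finite. At later stages, the initial gap is at most $160\varepsilon_k$ by Proposition 3(c). It is at most $\varepsilon_k$ after $\lceil\chi\ln160\rceil$ accepted steps, and at most $\chi$ more can follow. There are at most $\log_2\chi$ rejected steps, so the total is at most $9\chi$. ∎

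### C. Proof of Proposition 4

We combine Tardos-type variable fixing, developed for quadratic programs in [19], with Megiddo's parametric search [20].

For fixed $\nu$, the first three conditions in (9) characterize the minimizer $x(\nu)$ of $\frac12x^\top Qx+(c-\nu\mathbf 1)^\top x$ over $x\ge0$. Complementarity gives
$$\tfrac12\|x(\nu)\|_Q^2=\max_{x\ge0}\big\{(\nu\mathbf 1-c)^\top x-\tfrac12x^\top Qx\big\}.$$
This function of $\nu$ is continuous. It vanishes for $\nu\le\min_ec_e$ and increases strictly to infinity thereafter. Hence exactly one $\nu^\circ$ satisfies $\|x(\nu^\circ)\|_Q=\rho_2$. For $x=x(\nu^\circ)$ and $w=sx/\mathbf 1^\top x$, we have $\rho_2Qw/\|w\|_Q=Qx$. Thus (9) gives the optimality conditions for $w$.

*Computing $x(\nu)$ for known $\nu$.* Consider any problem
$$\min_{x\ge0}\ \tfrac12x^\top Ax+q^\top x,\qquad 2I\preceq A\preceq2mI,$$
in at most $\bar m$ variables. If $q=0$, its solution is zero. Otherwise, let $x$ be the solution and put $y=Ax+q$. Complementarity implies
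$$\|x\|\le m\|q\|_\infty,\qquad\|q\|_\infty\le\|y\|_\infty+2m^2\|x\|_\infty\le3m^2\|x-y\|_\infty .$$
The iteration $x\leftarrow\max\{0,\ x-(Ax+q)/(2m)\}$ contracts by the factor $1-1/m$. Starting from zero, $\lceil m\ln(20m^4)\rceil$ iterations approximate $x-y$ with entrywise error less than $\|q\|_\infty/(6m^2)$. An entry $e$ of largest modulus in this approximation therefore has the correct nonzero sign.

If the sign is negative, then $x_e=0$, and we delete the variable. If it is positive, then $x_e>0$, so we drop the constraint $x_e\ge0$ and minimize over $x_e$ explicitly. The new matrix is a principal submatrix or a Schur complement of $A$, and it obeys the same eigenvalue bounds. After at most $\bar m$ rounds, back substitution gives $x(\nu)$. The total cost is $m^{O(1)}$.

*Finding $\nu^\circ$.* Along any computation path of this procedure, every quantity is affine in $\nu$, and every branch is a sign test. Run the procedure symbolically at the unknown value $\nu^\circ$. To test a non-constant affine function with root $\nu'$, compute $x(\nu')$ and use
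$$\operatorname{sign}(\nu'-\nu^\circ)=\operatorname{sign}\big(\|x(\nu')\|_Q^2-\rho_2^2\big).$$
Applying such tests to the output also determines the support $E$ of $x(\nu^\circ)$. Then $x_E=Q_{EE}^{-1}(\nu^\circ\mathbf 1-c_E)$. Since $\mathbf 1^\top x>0$, the value $\nu^\circ$ is the larger root of
$$(\nu\mathbf 1-c_E)^\top Q_{EE}^{-1}(\nu\mathbf 1-c_E)=\rho_2^2 .$$
The total cost remains $m^{O(1)}$. ∎

### D. Proof of Theorem 4

We build a graph whose quadratic form simulates repeated absolute values, much as a cascade of electrical rectifiers does. Cancelling a convex term against a concave one at exponentially many points goes back to [15], [16]. Simulating a circuit at geometrically decreasing scales appears in [18]. Symbols introduced below are local to this proof.

We reduce from PARTITION: given positive integers $a_1,\dots,a_N$, decide whether some signed sum $\sum_k\pm a_k$ is zero. Put
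$$W=\sum_ka_k,\qquad R=2^NW,\qquad\eta=110^{-(N+2)},\qquad\beta_k^{(i)}=2^{N-k}W+i\,a_k\quad(i=0,1).$$
Both sequences satisfy $\beta_k\ge\sum_{j>k}\beta_j$ and $\sum_k\beta_k\le R$. In a yes-instance, they have a common signed sum. In a no-instance, their signed sums always differ by at least $1$. Indeed, equal sign patterns give a nonzero integer difference, and different patterns give a difference of at least $2W-W$.

**Step 1: A cell.** For real weights $x$ on the edges of a graph with unsigned incidence matrix $S$, write $q(x)=4\|x\|^2+\|Sx\|^2$.

A *cell* has terminals $o,u,u'$, the edge $ou$, five leaves attached to $u$, and six paths of length two from $o$ to $u'$. Suppose that outside edges add a load $\ell$ to its degree vector, with values $(r,p,p')$ at the terminals and zero elsewhere. Then
$$\min_x\big\{4\|x\|^2+\|Sx+\ell\|^2\big\}=4\ell^\top(4I+SS^\top)^{-1}\ell .$$
The Schur complement of $4I+SS^\top$ on the terminals is
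$$\begin{pmatrix}10&1&-1\\1&9&0\\-1&0&9\end{pmatrix}.$$
Inverting it shows that the minimum equals
$$\frac{9r^2-2r(p-p')+5(p-p')^2}{22}+\frac{2(p+p')^2}{9}.\tag{15}$$

**Step 2: A chain.** Take cells $0,\dots,N$. For $1\le k\le N$, join $u_{k-1}$ and $u'_{k-1}$ to $o_k$ by edges of weights $p_k,p_k'\ge0$. Put $r_k=p_k+p_k'$, $y_k=p_k-p_k'$, and $y_{N+1}=0$. Let $r_0\in\mathbb R$ be a load at $o_0$. By (15), minimizing over the edges inside the cells leaves the contribution
$$\frac9{22}r_0^2+\sum_{k=1}^N\Big(\frac{521}{198}r_k^2+\frac{49}{22}y_k^2-\frac1{11}r_{k-1}y_k\Big).\tag{16}$$

Starting from $A_{N+1}=5$, define backwards
$$\gamma_k=\frac1{22A_k},\qquad B_k=\frac{521}{198}-A_{k+1}\gamma_{k+1}^2,\qquad A_k=\frac{49}{22}+B_k .$$
Induction gives $A_k\in[4,5]$, $B_k\in[2,3]$, and $\gamma_k\in[1/110,1/88]$. With $\pi_k=\gamma_1\cdots\gamma_k$ and $\beta_0=0$, let
$$P=\sum_{k=1}^{N+1}A_k\big(y_k-\gamma_kr_{k-1}+\pi_k\beta_{k-1}\big)^2+\sum_{k=1}^NB_k(r_k^2-y_k^2).$$
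Every term is non-negative. Comparing coefficients shows that (16) equals the quadratic part of $P$ plus $(9/22-A_1\gamma_1^2)r_0^2$. Writing $Y_k=y_k/\pi_k$, we record two properties.

(i) *If $r_0$ is a signed sum of the $\beta_k$, then $P=0$ is attained with all $p_k,p_k'\in[0,R]$.* Set $Y_1=r_0$, $Y_{k+1}=|Y_k|-\beta_k$, and $r_k=|y_k|$. Since $\beta_k\ge\sum_{j>k}\beta_j$, each $Y_k$ is a signed sum of $\beta_k,\dots,\beta_N$. In particular, $|Y_k|\le R$ and $Y_{N+1}=0$.

(ii) *If $P\le\eta^2$, then $r_0$ is at distance less than $1/2$ from a signed sum.* We have $(r_k-|y_k|)^2\le r_k^2-y_k^2\le\eta^2$. Hence
$$|Y_1-r_0|\le\eta/\pi_1,\qquad\big|Y_{k+1}-|Y_k|+\beta_k\big|\le2\eta/\pi_{k+1}.$$
Substituting backwards from $Y_{N+1}=0$ produces a signed sum with total error at most $2\eta\sum_{k\le N+1}110^k<1/2$.

**Step 3: The square root.** Let $H$ consist of one chain for each sequence $\beta^{(i)}$, an *input edge* joining their two vertices $o_0$, and one isolated edge. Set $\widehat\mu=0$ on the first chain and $\widehat\mu=3$ on the second. Give the ends of the isolated edge the values $0$ and $1$. On the edges of $H$, the vector $b$ then equals $9$ on the input edge, $1$ on the isolated edge, and $0$ elsewhere.

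Let $T=(18R)^2/\eta$. Write non-negative weights on $H$ as $\omega=\omega^\circ+x$. Here $\omega^\circ$ equals $R$ on the cell edges and the input edge, $T^2-9R$ on the isolated edge, and $0$ elsewhere. We apply Steps 1 and 2 to $x$. Let $r_0$ and $d$ be the entries of $x$ on the input edge and the isolated edge. Then $r_0\ge-R$, and $b^\top\omega=T^2+U$ with $U=d+9r_0$.

Put
$$B=4+\frac9{11}-2A_1\gamma_1^2\in[4,5],\qquad K=\Big(\frac16+\frac{81}B\Big)^{-1}<\frac1{16}.$$
The Cauchy–Schwarz inequality gives $6d^2+Br_0^2\ge KU^2$, with equality at $d=Br_0/54$. Define
$$C(U)=8KT^3\Big(\sqrt{T^2+U}-T-\frac U{2T}\Big)=-\frac{4KU^2}{\big(1+\sqrt{1+U/T^2}\big)^2}.$$
Then $C(U)\ge-4KU^2$ throughout its domain, and $C(U)\ge-KU^2$ for $U\ge0$. For $|U|\le18R$, we also have
$$|C(U)+KU^2|\le3K|U|^3/T^2\le\eta^2/10 .$$

Let $\Psi(\omega)$ be the sum of $q(x)$, $C(U)$, and the affine parts of $P^{(0)}$ and $P^{(1)}$. By Step 2,
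$$\Psi(\omega)\ge6d^2+Br_0^2+C(U)+P^{(0)}+P^{(1)},\tag{17}$$
with equality when the cell edges take their minimizing values.

In a no-instance, (ii) gives $P^{(0)}+P^{(1)}>\eta^2$. If $U\ge-18R$, the other terms in (17) sum to at least $-\eta^2/10$. If $U<-18R$, then $d\le U+9R\le U/2$, so $6d^2+C(U)\ge0$. Hence $\Psi(\omega)\ge0.9\eta^2$ for all $\omega\ge0$.

In a yes-instance, take $r_0$ to be the common signed sum, apply (i), and set $d=Br_0/54$. Then $|U|\le18R$. Comparison with zero shows that the minimizing vector of each cell satisfies $4\|x\|^2\le\|\ell\|^2\le3R^2$. The resulting weights $\omega^{\rm yes}$ are therefore non-negative, and $\Psi(\omega^{\rm yes})\le0.1\eta^2$.

Finally, expanding the definition gives
$$\Psi(\omega)=q(\omega)+c^\top\omega+c_0+2\rho_1\sqrt{b^\top\omega},\qquad\rho_1=4KT^3,$$
with rational $c$ and $c_0$.

**Step 4: The norm and the simplex.** Pad $H$ with isolated vertices, on which $\widehat\mu=0$, until it has $2J^2$ vertices for the least possible integer $J$. Attach three new leaves to every vertex, and give each leaf the value of $\widehat\mu$ at its neighbor. Thus $m=8J^2$. Choose
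$$\Gamma=1+\lceil\|c\|_1+|c_0|\rceil,\qquad q_1=(4J\Gamma)^2,\qquad Z=q_1/\eta,\qquad s=JZ,\qquad\rho_2=4Z .$$
Extend $c$ by $0$ on the new pendant edges and by $3\rho_2$ on all remaining pairs. On $\Delta_s$, consider
$$\tilde g(w)=c^\top w+2\rho_1\sqrt{b^\top w}+\rho_2\|w\|_Q+c_0-4Z^2 .$$

Moving weight $t$ from one of the remaining pairs to a new pendant edge lowers $c^\top w$ by $3\rho_2t$. It does not increase $b^\top w$, and it increases $\|w\|_Q$ by at most $\sqrt8\,t$. Hence the minimizers are supported on $H$ and the new pendant edges.

For $w$ with this support, let $\omega$ be its restriction to $H$. Let $D_i$ be the degree of $i$ under $\omega$, and let $E_i$ be the total weight of the three new edges at $i$. Since $\sum_i(D_i+2E_i)=2s$,
$$\|w\|_Q^2\ge2\|\omega\|^2+\sum_i\big[(D_i+E_i)^2+E_i^2\big]=\frac{q(\omega)}2+\frac12\sum_i(D_i+2E_i)^2\ge\frac{q(\omega)}2+Z^2 .$$
Equality holds when each new edge at $i$ has weight $(Z/J-D_i)/6$. Writing $q=q(\omega)$, we obtain, with the same equality case,
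$$\tilde g(w)\ge\Psi(\omega)-q+\tilde q,\qquad\tilde q=4Z\sqrt{Z^2+q/2}-4Z^2 .$$
Here $q-q^2/(8Z^2)\le\tilde q\le q$. Since $q\le6s^2$, we also have $\tilde q\ge q/(2J)$. Moreover, for any $\omega\ge0$ with $q\ge q_1$, the bound $\|\omega\|\le\sqrt q/2$ gives
$$q/(2J)+c^\top\omega+c_0\ge\tfrac32\Gamma\sqrt q-\Gamma\ge1 .\tag{18}$$

Thus either $\tilde g(w)\ge1$, or $q<q_1$ and $\tilde g(w)\ge\Psi(\omega)-\eta^2/8$. In a no-instance, it follows that $\min\tilde g\ge0.7\eta^2$.

In a yes-instance, (18) forces $q(\omega^{\rm yes})<q_1$, so $D_i\le4J\Gamma\le Z/J-6$. The equality case is therefore feasible and gives $\min\tilde g\le0.1\eta^2$. All node degrees at this point are at least $1$.

**Step 5: The signals.** Let $\Sigma_{ij}=(b_{ij}-c_{ij})/2$ for $i\ne j$. Choose a common diagonal entry large enough to make $\Sigma$ strictly diagonally dominant. For this covariance, $z+b-c$ is a multiple of $\mathbf 1$. When $h=0$, the functions $g$ and $\tilde g$ therefore differ by a known constant.

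Compute a rational factorization $\Sigma=\sum_{l=1}^m\delta_lv_lv_l^\top$ with $\delta_l>0$. Take the $2m$ signals $\widehat\mu\pm t_lv_l$, where $t_l$ is a rational approximation of $\sqrt{m\delta_l}$. Add to all of them one small rational vector that makes the entries of the mean distinct. The objective is Lipschitz in $z$ and locally $\frac12$-Hölder in $b$. Polynomially many bits therefore suffice to change it by at most $0.01\eta^2$ on $\Delta_s$.

For $h_{\log}$, note that $h_{\log}\ge-\alpha m\ln s$ on the feasible set, while $h_{\log}\le0$ at the yes-point of Step 4. Let $\Lambda$ be the least positive integer with $\Lambda^2\eta^2\ge100\alpha ms$. Multiply the signals and $\rho_1$ by $\Lambda$, and multiply $\rho_2$ by $\Lambda^2$. This multiplies $\theta$ and every term other than the barrier by $\Lambda^2$. After division by $\Lambda^2$, the barrier narrows the gap by at most $0.01\eta^2$.

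All constructed numbers have polynomial bit length, and $\theta\le2^{O(N+\log W)}$. Hence, for some $\varepsilon=2^{-O(N+\log W)}$, approximately evaluating $g$ at an $\varepsilon$-optimal point decides PARTITION. This proves (a).

For (b), the sparsification lemma [24] shows that, under ETH, there is a $c'>0$ such that 3-SAT with $N'$ variables and clauses in total cannot be decided in time $O(2^{c'N'})$. The standard reduction through SUBSET SUM produces a PARTITION instance with $N+\log W=O(N')$. An algorithm as in (b) with sufficiently small $c$ would contradict this bound. ∎

## References

[1] X. Wang, Y.-M. Pun, and A. M.-C. So, "Distributionally robust graph learning from smooth signals under moment uncertainty," arXiv:2105.05458.

[2] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, vol. 64, 2016.

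[3] V. Kalofolias, "How to learn a graph from smooth signals," in *Proc. AISTATS*, 2016.

[4] X. Wang, C. Yao, and A. M.-C. So, "A linearly convergent optimization framework for learning graphs from smooth signals," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 9, 2023.

[5] X. Zhang et al., "Robust graph learning under Wasserstein uncertainty," arXiv:2105.04210.

[6] C. Peng, Y. Xia, J. Zhong, and X. Shen, "Few-shot graph topology inference for IoT deployments via Wasserstein barycentric robust learning," arXiv:2608.19914.

[7] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[8] F. M. Pirani, "DC decompositions and cutting-plane approximation: Geometry and complexity," arXiv:2609.28319.

[9] A. Kontogiannis, A. Pagourtzis, and I. Panageas, "The computational landscape of constrained cubic regularization and quadratic programming," arXiv:2612.28880.

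[10] N. Dym, "Quasi branch and bound for smooth global optimization," arXiv:2005.13728.

[11] J. Bolte, A. Daniilidis, and A. S. Lewis, "Generic identifiability and second-order sufficiency in tame convex optimization," arXiv:0901.3117.

[12] G. Cox, "Almost sure uniqueness of a global minimum without convexity," arXiv:1803.02415.

[13] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," in *Proc. FOCS*, 2007. See also [14], from which we borrow the strategy of raising the precision until an exact certificate appears.

[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[15] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, 1991.

[16] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, 1996.

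[17] "Standard quadratic programming is NP-hard with one negative direction," arXiv:2612.16731.

[18] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. STOC*, 2024.

[19] F. Granot and J. Skorin-Kapov, "Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm," *Math. Program.*, vol. 46, 1990.

[20] N. Megiddo, "Combinatorial optimization with rational objective functions," *Math. Oper. Res.*, vol. 4, 1979.

[21] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[22] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[23] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[24] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.
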